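\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[margin=1.32in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ii}{\mathbf{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}

\title[Approximation rates of QNNs via sums of squares]{Approximation rates of quantum neural networks\\for periodic functions via sums of squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Quantum neural networks (QNNs) are quantum circuits whose gates depend on an input and on adjustable angles. Neufeld, Schmocker, and Tran proved that they approximate periodic functions uniformly at the Jackson rate. Their proof quotes the Jackson inequalities in one and several variables, together with a representation theorem of quantum signal processing that rests on the Fej\'er--Riesz theorem. In this paper, we give a short proof of their two main theorems that quotes none of these results. For every order of smoothness, we write the approximant as the average of a bounded function against one squared trigonometric polynomial. The functions that must be factorized to build the circuit are then given as sums of squares, and an elementary extremal argument turns each of them into a single square. The proof also yields explicit constants and, in the multivariate case, all angles in closed form.
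\end{abstract}

\maketitle

\section{Introduction}

A basic question in quantum machine learning is how large a quantum neural network (QNN) must be to approximate a given function. In \cite{schuld21}, the outputs of circuits that read their input repeatedly are described by finite Fourier series. In \cite{yu22}, the authors characterize the matrices that a single-qubit circuit of this kind implements and deduce universal approximation. Error bounds for functions with integrable Fourier transform are obtained in \cite{gonon23}.

For \emph{periodic} functions, Neufeld, Schmocker, and Tran \cite[Theorems~3.1 and~3.4]{nst25} show that a single-qubit QNN of depth $\mathcal{O}(N)$ approximates a $K$-times continuously differentiable function $f$ with uniform error $\mathcal{O}(N^{-K}\omega_{f^{(K)}}(1/N))$, and they prove a multivariate analog. They take an approximating polynomial from the Jackson inequalities in \cite{lorentz66} and implement it by the theorem of \cite{yu22,wang23} that every trigonometric polynomial $P$ with $|P|\le1$ is the output of a QNN. That theorem in turn needs the Fej\'er--Riesz factorization of $1-|P|^2$. Later work on related models also quotes the Jackson inequality \cite{liu26,xiao26} or the Fej\'er--Riesz theorem \cite{shaya26}.

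In this paper, we prove both theorems of \cite{nst25} from first principles. The idea is to pass more than the bound $|P|\le 1$ from the approximation step to the circuit step. For every $K$, our normalized approximant has the form $P=g*|\psi|^2$, where $-1\le g\le1$ and $\psi$ is a trigonometric polynomial with $\int_{-\pi}^\pi|\psi|^2=1$ that does not depend on $K$. Hence,
\begin{equation}\label{EqIdea}
1\pm P(x)=\int_{-\pi}^{\pi}\Big|\sqrt{1\pm g(t)}\;\psi(x-t)\Big|^2dt
\end{equation}
is already the squared norm of a vector-valued polynomial. The circuit is then found by two operations that preserve this norm: applying a constant unitary matrix, and shifting the frequencies of some coordinates.

Several ingredients are classical. The kernel $|\psi|^2$ is that of Fej\'er and Korovkin (see \cite{rivlin81}, and \cite{shah26} for its sharp constant). We raise its order of approximation by an iterated Boolean sum, a known device for proving Jackson-type estimates (see, e.g., \cite{gonska94,wangcao14}). Our extremal argument is modeled on the fact that the outer spectral factor is the largest one at the origin (see, e.g., \cite{dritschel10}). Removing one layer of the circuit at a time is the standard method of quantum signal processing \cite{haah19,yu22}. A different link between positive kernels and quantum circuits appears in \cite{drucker11}, where the Jackson inequality for $K=0$ is derived from phase estimation. Our contribution is to connect the two halves of the proof through \eqref{EqIdea}, so that neither the general Fej\'er--Riesz theorem nor the general representation theorem is needed.

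\subsection{Notation}

We write $\N:=\{1,2,\dots\}$, $\N_0:=\N\cup\{0\}$, and $\ii$ for the imaginary unit. Inequalities between multi-indices are meant componentwise. The space $C_{2\pi}(\R^d)$ consists of the continuous functions $\R^d\to\R$ with period $2\pi$ in each variable and carries the supremum norm $\|\cdot\|_\infty$. With $\mathbf{e}_j$ the $j$-th unit vector, the modulus of continuity of $h\in C_{2\pi}(\R^d)$ in direction $j$ is
\[
\omega^{(j)}_h(\delta):=\sup_{\mathbf{x}\in\R^d,\ |t|<\delta}|h(\mathbf{x}+t\mathbf{e}_j)-h(\mathbf{x})|,
\]
and we drop the superscript if $d=1$. A trigonometric polynomial of degree at most $L$ is a complex linear combination of the functions $e^{\ii nx}$ with $n\in\Z$ and $|n|\le L$. Finally, $\ket0,\ket1$ is the standard basis of $\CC^2$, the vectors $\ket{i}_q$, $0\le i<2^q$, form the standard basis of $(\CC^2)^{\otimes q}$, and $\bra{i}:=\ket{i}^\dagger$, where $\dagger$ is the conjugate transpose.

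\subsection{Outline}

Section~\ref{SecQNN} recalls the networks and Section~\ref{SecMain} states the two theorems. They are proved in Sections~\ref{SecUni} and~\ref{SecMulti}.

\section{Construction of quantum neural networks}\label{SecQNN}

We use exactly the networks of \cite{nst25}. They are built from the gates
\[
R_Y(\theta):=\begin{bmatrix}\cos\frac\theta2&-\sin\frac\theta2\\ \sin\frac\theta2&\cos\frac\theta2\end{bmatrix},\qquad
R_Z(\theta):=\begin{bmatrix}e^{-\ii\theta/2}&0\\0&e^{\ii\theta/2}\end{bmatrix},
\]
\[
H:=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad
X:=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]

\subsection{Single-qubit QNN}

Given a depth $m\in\N_0$ and parameters $\theta=(\theta_0,\dots,\theta_m)\in\R^{m+1}$ and $\phi=(\varphi,\phi_0,\dots,\phi_m)\in\R^{m+2}$, the single-qubit QNN of \cite{yu22} is
\begin{equation}\label{EqSingle}
U^m_{\theta,\phi}(x):=R_Z(\varphi)R_Y(\theta_0)R_Z(\phi_0)\prod_{l=1}^mR_Z(x)R_Y(\theta_l)R_Z(\phi_l),\qquad x\in\R.
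\end{equation}
Its output is $f^m_{\theta,\phi}(x):=\bra0U^m_{\theta,\phi}(x)\ket0$.

\subsection{Multi-qubit QNN}

Given $\mathbf{L}\in\N_0^d$, list the $\mathfrak{n}:=\prod_{j=1}^d(2L_j+1)$ multi-indices $\mathbf{n}\in\Z^d$ with $-\mathbf{L}\le\mathbf{n}\le\mathbf{L}$ as $\mathbf{n}_0,\dots,\mathbf{n}_{\mathfrak{n}-1}$, and put $q:=\lceil\log_2\mathfrak{n}\rceil$. The parameters $\boldsymbol\theta,\boldsymbol\phi$ consist of vectors $\theta_{\mathbf{n},j}\in\R^{2|n_j|+1}$ and $\phi_{\mathbf{n},j}\in\R^{2|n_j|+2}$ for each such $\mathbf{n}$ and each $j=1,\dots,d$. With $U^{\mathbf{n}}(\mathbf{x}):=\bigotimes_{j=1}^dU^{2|n_j|}_{\theta_{\mathbf{n},j},\phi_{\mathbf{n},j}}(x_j)$ and $W:=H^{\otimes q}\otimes I_2^{\otimes d}$, the multi-qubit QNN is the following linear combination of unitaries in the sense of \cite{childs12}:
\begin{equation}\label{EqMulti}
U^{\mathbf{L}}_{\boldsymbol\theta,\boldsymbol\phi}(\mathbf{x}):=W^\dagger\bigg(\sum_{i=0}^{\mathfrak{n}-1}\ket i\bra i\otimes U^{\mathbf{n}_i}(\mathbf{x})+\sum_{i=\mathfrak{n}}^{2^q-1}\ket i\bra i\otimes X^{\otimes d}\bigg)W,\qquad\mathbf{x}\in\R^d.
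\end{equation}
Its output is $f^{\mathbf{L}}_{\boldsymbol\theta,\boldsymbol\phi}(\mathbf{x}):=\bra0_{q+d}U^{\mathbf{L}}_{\boldsymbol\theta,\boldsymbol\phi}(\mathbf{x})\ket0_{q+d}$.

\section{Main results}\label{SecMain}

We state the two theorems of \cite{nst25} with explicit constants and for all $L\ge N-1$. The original statements concern the value $L=\lceil\frac{K+3}2\rceil\lfloor\frac N2\rfloor$, taken in each coordinate in the multivariate case. This value is covered because it is at least $2\lfloor\frac N2\rfloor\ge N-1$.

\subsection{Approximation rates for univariate functions}

\begin{theorem}\label{ThmUni}
Let $K\in\N_0$, let $f\in C_{2\pi}(\R)$ be $K$-times continuously differentiable, and suppose that $c:=(2^{K+1}-1)\|f\|_\infty>0$. Put $C_K:=6\cdot5^K$. For all $N\in\N$ and all integers $L\ge N-1$, there are $\theta\in\R^{2L+1}$ and $\phi\in\R^{2L+2}$ such that
\begin{equation}\label{EqUniRate}
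\sup_{x\in\R}\big|f(x)-c\,f^{2L}_{\theta,\phi}(x)\big|\le\frac{C_K\,\omega_{f^{(K)}}(1/N)}{N^K}.
\end{equation}
If $f^{(K+1)}$ exists and is continuous, the right-hand side is at most $C_K\|f^{(K+1)}\|_\infty/N^{K+1}$.
\end{theorem}

\subsection{Approximation rates for multivariate functions}

\begin{theorem}\label{ThmMulti}
Let $\mathbf{K}\in\N_0^d$, and let $f\in C_{2\pi}(\R^d)$ have continuous partial derivatives $\partial_j^{K_j}f$, $j=1,\dots,d$. Put $c:=\|f\|_\infty\prod_{j=1}^d(2^{K_j+1}-1)$ and $C_{\mathbf{K}}:=6\cdot5^{K_1+\dots+K_d}$. For all $\mathbf{N}\in\N^d$ and all $\mathbf{L}\in\N_0^d$ with $L_j\ge N_j-1$ for every $j$, there are parameters $\boldsymbol\theta,\boldsymbol\phi$ of the $(q+d)$-qubit QNN \eqref{EqMulti} such that
\begin{equation}\label{EqMultiRate}
\sup_{\mathbf{x}\in\R^d}\big|f(\mathbf{x})-c\,2^qf^{\mathbf{L}}_{\boldsymbol\theta,\boldsymbol\phi}(\mathbf{x})\big|\le C_{\mathbf{K}}\sum_{j=1}^dN_j^{-K_j}\,\omega^{(j)}_{\partial_j^{K_j}f}(1/N_j).
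\end{equation}
If the derivatives $\partial_j^{K_j+1}f$, $j=1,\dots,d$, exist and are continuous, the right-hand side is at most $C_{\mathbf{K}}\sum_{j=1}^d\|\partial_j^{K_j+1}f\|_\infty/N_j^{K_j+1}$.
\end{theorem}

The directional moduli are bounded by the modulus of continuity over all directions, so \eqref{EqMultiRate} also holds with the latter, as in \cite{nst25}.

\begin{remark}[\textbf{Complexity analysis}]
Fix $d,k\in\N$ and a function $f$ with continuous derivatives $\partial_j^kf$. An error $\epsilon$ is reached with $L_j+1=N_j=\mathcal{O}(\epsilon^{-1/k})$. In our proof of Theorem~\ref{ThmMulti}, only two angles per multi-index depend on $f$, and all others equal $0$ or $\pm\pi$. Thus only $2\mathfrak{n}=\mathcal{O}(\epsilon^{-d/k})$ of the $\mathcal{O}(\epsilon^{-(d+1)/k})$ parameters counted in \cite[Remark~3.5]{nst25} need to be adjustable. Fourier coefficients are encoded in a similarly direct way in \cite{tang26}, for a different architecture and the $L^2$-error.
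\end{remark}

\begin{remark}[\textbf{Comparison with previous proofs}]
The argument is simpler in three places.
\begin{enumerate}
\item[(i)] The proof in \cite{nst25,lorentz66} uses a kernel that depends on $K$, bounds on its higher moments, and differences of order $K+1$. A separate computation then shows that the approximant is a polynomial. We need only one first moment, and the approximant is a polynomial by its definition.
\item[(ii)] The factorization of $1-|P|^2$ is usually obtained by pairing complex roots, with attention to those on the unit circle \cite{haah19,wang23}, or by constructing an outer function \cite{alexis24,ephremidze09}. By \eqref{EqIdea}, we only need the case of a given sum of squares (Lemma~\ref{LemSquare}). Its proof involves no root finding, logarithms, or infinite series, and points where $|P|=1$ need no separate treatment. It is an existence proof and is not meant as a numerical method.
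\item[(iii)] The multivariate theorem needs neither a multivariate Jackson inequality nor a representation theorem. A telescoping sum bounds the error, and the angles are written down.
\end{enumerate}
\end{remark}

\section{Proof of Theorem~\ref{ThmUni}}\label{SecUni}

We introduce an averaging operator $J$ and show that $f/c$ is close to $Jg$ for some $g$ with $\|g\|_\infty\le1$. We then show that every such $Jg$ is the output of a single-qubit QNN.

\subsection{Univariate approximation by a squared kernel}

Fix $N\in\N$, put $\alpha:=\pi/(N+1)$, and define
\[
\psi(t)=\psi_N(t):=\sum_{k=0}^{N-1}a_ke^{\ii kt},\qquad a_k:=\gamma\sin((k+1)\alpha),
\]
where $\gamma>0$ is chosen so that $\int_{-\pi}^\pi|\psi(t)|^2dt=1$.

\begin{lemma}\label{LemMoment}
It holds that $\int_{-\pi}^\pi|t|\,|\psi(t)|^2dt\le5/N$.
\end{lemma}

\begin{proof}
Since $a_{-1}=a_N=0$, for $0\le k\le N-1$ the coefficient of $e^{\ii kt}$ in $\cos(t)\psi(t)$ equals $\frac12(a_{k-1}+a_{k+1})=a_k\cos\alpha$. By orthogonality, $\int_{-\pi}^\pi\cos(t)|\psi(t)|^2dt=\cos\alpha$. The Cauchy--Schwarz inequality and the bounds $2t^2/\pi^2\le1-\cos t\le t^2/2$ on $[-\pi,\pi]$ now give
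\[
\Big(\int_{-\pi}^\pi|t|\,|\psi(t)|^2dt\Big)^2\le\int_{-\pi}^\pi t^2|\psi(t)|^2dt\le\frac{\pi^2}2(1-\cos\alpha)\le\Big(\frac{\pi\alpha}2\Big)^2\le\Big(\frac5N\Big)^2.\qedhere
\]
\end{proof}

For $h\in C_{2\pi}(\R)$, let
\begin{equation}\label{EqJ}
(Jh)(x):=\int_{-\pi}^\pi h(x-t)|\psi(t)|^2dt=\int_{-\pi}^\pi h(t)|\psi(x-t)|^2dt.
\end{equation}
Then $\|Jh\|_\infty\le\|h\|_\infty$, and the second integral shows that $Jh$ is a real-valued trigonometric polynomial of degree at most $N-1$. With $I$ the identity operator and $K\in\N_0$, we set
\[
D:=I-J,\qquad S:=I+D+\dots+D^K.
\]

\begin{proposition}\label{PropApprox}
Every $f\in C_{2\pi}(\R)$ satisfies $\|Sf\|_\infty\le(2^{K+1}-1)\|f\|_\infty$. If $f$ is $K$-times continuously differentiable, then
\[
\|f-JSf\|_\infty\le6\,(5/N)^K\,\omega_{f^{(K)}}(1/N).
\]
\end{proposition}

\begin{proof}
The first claim holds because $D$ has operator norm at most $2$. For the second, let $h\in C_{2\pi}(\R)$. Dividing a step of length $|t|$ into $\lfloor N|t|\rfloor+1$ equal steps gives $|h(x)-h(x-t)|\le(1+N|t|)\,\omega_h(1/N)$. If $h$ is continuously differentiable, we also have $|h(x)-h(x-t)|\le|t|\,\|h'\|_\infty$. Integrating against $|\psi(t)|^2$ and using Lemma~\ref{LemMoment}, we obtain, respectively,
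\[
\|Dh\|_\infty\le6\,\omega_h(1/N)\qquad\text{and}\qquad\|Dh\|_\infty\le(5/N)\|h'\|_\infty.
\]
Now $I-JS=I-(I-D)S=D^{K+1}$, and $D$ commutes with differentiation. Applying the second bound $K$ times and then the first bound yields
\[
\|D^{K+1}f\|_\infty\le(5/N)^K\|Df^{(K)}\|_\infty\le6\,(5/N)^K\,\omega_{f^{(K)}}(1/N).\qedhere
\]
\end{proof}

\subsection{Implementation by a quantum neural network}

We first turn a sum of squares into a single square.

\begin{lemma}\label{LemSquare}
Let $w(z)=\sum_{k=0}^mw_kz^k$ have coefficients in a complex Hilbert space. Then there is a complex polynomial $p$ of degree at most $m$ with $|p(z)|=\|w(z)\|$ whenever $|z|=1$.
\end{lemma}

\begin{proof}
The coefficients span a space of dimension at most $m+1$, so we may assume that they lie in $\CC\oplus\CC^m$. Let $\mathcal{W}$ be the set of all $\CC\oplus\CC^m$-valued polynomials $(p,b)$ of degree at most $m$ with $|p|^2+\|b\|^2=\|w\|^2$ on the unit circle. This set contains $w$ and is closed and bounded in a finite-dimensional space. We can therefore choose $(p,b)\in\mathcal{W}$ with $|p(0)|$ maximal.

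Suppose that $b\ne0$. Dividing $b$ by a power of $z$ keeps the pair in $\mathcal{W}$, so we may assume that $b(0)\ne0$. Apply to $(p,b)$ a constant unitary matrix that maps $(p(0),b(0))$ into $\CC\oplus\{0\}$. The result $(\widetilde p,\widetilde b)$ lies in $\mathcal{W}$ and satisfies $|\widetilde p(0)|^2=|p(0)|^2+\|b(0)\|^2>|p(0)|^2$, a contradiction. Hence $b=0$.
\end{proof}

The same two operations remove one layer from a circuit (cf.\ \cite{haah19} and \cite[Lemma~3]{yu22}).

\begin{lemma}\label{LemLayers}
Let $v(x)=\sum_{k=0}^mv_ke^{\ii(k-m/2)x}$, with $v_0,\dots,v_m\in\CC^2$, be a unit vector for every $x\in\R$. Then there are $\theta\in\R^{m+1}$ and $\phi\in\R^{m+2}$ with $v(x)=U^m_{\theta,\phi}(x)\ket0$ for every $x\in\R$.
\end{lemma}

\begin{proof}
We use induction on $m$. The case $m=0$ holds because every unit vector has the form
\begin{equation}\label{EqEuler}
R_Z(\varphi)R_Y(\theta_0)R_Z(\phi_0)\ket0=e^{-\ii\phi_0/2}\big(e^{-\ii\varphi/2}\cos\tfrac{\theta_0}2,\ e^{\ii\varphi/2}\sin\tfrac{\theta_0}2\big)^\top.
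\end{equation}
For $m\ge1$, comparing the coefficients of $e^{\ii mx}$ in $\|v(x)\|^2=1$ gives $v_0^\dagger v_m=0$. Thus some complex line contains $v_0$ and is orthogonal to $v_m$, also if one or both vectors vanish. By \eqref{EqEuler}, there is $V=R_Z(\varphi)R_Y(\theta_0)$ such that $V\ket0$ spans this line. The first coordinate of $V^\dagger v(x)$ then lacks the frequency $m/2$, and the second lacks the frequency $-m/2$. Since $R_Z(-x)$ shifts the frequencies of these coordinates by $+\frac12$ and $-\frac12$, respectively, $R_Z(-x)V^\dagger v(x)$ satisfies the hypothesis with $m-1$ in place of $m$. By induction, there are $\theta',\phi'$ with
\[
v(x)=R_Z(\varphi)R_Y(\theta_0)R_Z(x)\,U^{m-1}_{\theta',\phi'}(x)\ket0.
\]
Commuting $R_Z(x)$ with the leftmost gate of $U^{m-1}_{\theta',\phi'}(x)$, which is diagonal, gives the form \eqref{EqSingle}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmUni}]
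Put $g:=Sf/c$ and $P:=Jg$. By Proposition~\ref{PropApprox}, we have $-1\le g\le1$, and $\|f-cP\|_\infty$ is at most the right-hand side of \eqref{EqUniRate}. It remains to implement $P$. By \eqref{EqJ},
\[
1\pm P(x)=\int_{-\pi}^\pi(1\pm g(t))\,|\psi(x-t)|^2dt=\bigg\|\sum_{k=0}^{N-1}w^\pm_ke^{\ii kx}\bigg\|^2_{L^2(-\pi,\pi)},
\]
where $w_k^\pm(t):=a_ke^{-\ii kt}\sqrt{1\pm g(t)}$. Lemma~\ref{LemSquare} gives polynomials $p_\pm$ of degree at most $N-1$ with $|p_\pm(e^{\ii x})|^2=1\pm P(x)$. Both coordinates of
\[
v(x):=\Big(P(x),\ p_+(e^{\ii x})\,\overline{p_-(e^{\ii x})}\Big)^\top
\]
are trigonometric polynomials of degree at most $N-1\le L$, and $\|v\|^2=P^2+(1+P)(1-P)=1$ at every point. Lemma~\ref{LemLayers} with $m=2L$ therefore provides $\theta,\phi$ with $f^{2L}_{\theta,\phi}=P$, which proves \eqref{EqUniRate}. The last assertion follows from the mean value theorem.
\end{proof}

\section{Proof of Theorem~\ref{ThmMulti}}\label{SecMulti}

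As in \cite{nst25}, we approximate in one variable at a time and implement the resulting polynomial term by term. Lemmas~\ref{LemSquare} and~\ref{LemLayers} are not needed here.

\subsection{Multivariate approximation by a squared kernel}

\begin{proposition}\label{PropMulti}
In the setting of Theorem~\ref{ThmMulti}, there is $T(\mathbf{x})=\sum_{-\mathbf{L}\le\mathbf{n}\le\mathbf{L}}c_{\mathbf{n}}e^{\ii\mathbf{n}^\top\mathbf{x}}$ such that $|c_{\mathbf{n}}|\le c$ for all $\mathbf{n}$ and $\|f-T\|_\infty$ is at most the right-hand side of \eqref{EqMultiRate}.
\end{proposition}

\begin{proof}
Let $J_j$ and $S_j$ be the operators $J$ and $S$ for $(N,K)=(N_j,K_j)$, acting on $C_{2\pi}(\R^d)$ in the variable $x_j$. They all commute by Fubini's theorem. Put $A_j:=J_jS_j$, $g:=S_1\cdots S_df$, and
\[
T(\mathbf{x}):=(A_1\cdots A_df)(\mathbf{x})=\int_{[-\pi,\pi]^d}g(\mathbf{t})\prod_{j=1}^d|\psi_{N_j}(x_j-t_j)|^2\,d\mathbf{t}.
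\]
Only frequencies with $|n_j|\le N_j-1\le L_j$ occur in $T$, and its Fourier coefficients satisfy $|c_{\mathbf{n}}|\le\|T\|_\infty\le\|g\|_\infty\le c$. Moreover,
\[
f-T=\sum_{j=1}^dA_1\cdots A_{j-1}(f-A_jf).
\]
Each $A_i$ has operator norm at most $2^{K_i+1}-1\le5^{K_i}$. Bounding $f-A_jf$ by Proposition~\ref{PropApprox}, with the variables other than $x_j$ held fixed, gives the claim.
\end{proof}

\subsection{Implementation by a quantum neural network}

\begin{lemma}\label{LemMonomial}
For $n\in\Z$ and $a\in\CC$ with $|a|\le1$, there are $\theta,\phi$ with $f^{2|n|}_{\theta,\phi}(x)=ae^{\ii nx}$ for all $x\in\R$.
\end{lemma}

\begin{proof}
Choose $\varphi,\beta\in\R$ with $a=e^{-\ii\varphi/2}\cos\beta=\bra0R_Z(\varphi)R_Y(2\beta)\ket0$. If $n\le0$, we take $\theta_0:=2\beta$ and use $R_Z(x)^{2|n|}\ket0=e^{\ii nx}\ket0$. If $n>0$, we take $\theta_0:=2\beta-\pi$ and $\theta_{2n}:=\pi$ and use $R_Y(-\pi)R_Z(x)^{2n}R_Y(\pi)\ket0=e^{\ii nx}\ket0$. In both cases, all remaining angles are set to zero.
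\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmMulti}]
If $c=0$, then $f=0$ and any parameters will do. Otherwise, take $T$ from Proposition~\ref{PropMulti}. Since $H^{\otimes q}\ket0_q=2^{-q/2}\sum_{i=0}^{2^q-1}\ket i_q$ and $\bra0X\ket0=0$, the definition \eqref{EqMulti} gives
\[
2^qf^{\mathbf{L}}_{\boldsymbol\theta,\boldsymbol\phi}(\mathbf{x})=\sum_{-\mathbf{L}\le\mathbf{n}\le\mathbf{L}}\ \prod_{j=1}^df^{2|n_j|}_{\theta_{\mathbf{n},j},\phi_{\mathbf{n},j}}(x_j).
\]
By Lemma~\ref{LemMonomial}, we can make the factor with $j=1$ equal to $(c_{\mathbf{n}}/c)e^{\ii n_1x_1}$ and each factor with $j\ge2$ equal to $e^{\ii n_jx_j}$. Then $c\,2^qf^{\mathbf{L}}_{\boldsymbol\theta,\boldsymbol\phi}=T$, which proves \eqref{EqMultiRate}. The last assertion follows from the mean value theorem in each variable $x_j$.
\end{proof}

\end{document}
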